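# A linear-quadratic partially observed Stackelberg game with multiple followers: the leader's dual effect and the equilibrium under weak coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear-quadratic partially observed Stackelberg game of Li, Hu, Shi and Zheng, in which one leader knows less than $N$ followers. The costs are uniformly convex in the controls, the followers also see the leader's observation, and their Nash Riccati equation is assumed solvable. Both observations may contain the state. The followers act on forecasts of the leader's control, so this control changes the leader's own filtering error. We derive a forward-backward system of four matrix equations that accounts for this effect. If a solution satisfies a pointwise matrix inequality, the associated finite-dimensional filtering feedback is the unique Stackelberg equilibrium among all admissible controls, nonlinear ones included. Such a solution exists under weak coupling, with a threshold independent of the horizon for exponentially stable systems. For arbitrary coupling, if noise hidden from the leader enters through the followers' actuators, the system has a solution that gives the best affine strategy. A two-robot formation shows that the previously proposed feedback is not optimal, and that under strong coupling all affine strategies can lose an arbitrarily large factor.

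## 1. Introduction

Vehicles that move in formation rarely have equal access to measurements. A lead vehicle may plan its motion from a coarse sensor, while the others know its plan and measure their relative positions more accurately. Differential games are an established model for formations [6]. When one agent commits first, the appropriate model is the game of Stackelberg [16].

Yong [20] treated the stochastic linear-quadratic (LQ) Stackelberg game with complete information. There the leader controls a forward-backward stochastic differential equation (FBSDE). Hu, Ji and Xue [7] developed a decoupling method for such control problems.

Under partial observation, the controls and the filtrations depend on each other. Sun and Xiong [17] resolved this for one controller by an orthogonal decomposition. Li et al. [10] considered a leader who knows more than the follower. Zheng and Shi [21] considered a leader who knows less, but whose observation does not contain the state.

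The closest work is that of Li, Hu, Shi and Zheng [9], who allow the state in the leader's observation and consider $N$ followers. For the leader's problem they remove the state from the followers' observation. They then apply their Theorem B.1, which assumes the solvability of a sequence of Riccati equations, uniform bounds, and the positivity of a limit $P_3$. Lin and Shi [11] carried this method over to jumps and mean-variance costs. They keep the restriction on the follower's observation and describe its removal as open.

The reduction in [9] rests on the assertion that the leader's filtering error does not depend on his control [9, Remark 4.1]. This assertion fails in general. The followers use private information to forecast the leader's future control, and their actions put that information into the state. The control therefore has a dual effect in the sense of [2].

Svensson and Woodford [18] found that estimation and optimization do not separate in discrete-time policy models with a better informed private sector. Babichenko [1] found a related effect in Nash games. Once information depends on the strategies, the optimality of affine strategies requires proof, as Witsenhausen's example shows [19, 15]. For that two-stage team problem, linear optimality has recently been studied by Lu and Li [13]. We know of no earlier comparison with all nonlinear controls that accounts for the dual effect in the present game.

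Our contributions are as follows. They hold under the convexity and Riccati assumptions (A1)–(A3) below.

**(i)** We obtain the leader's filtering feedback from four matrix equations, with the state in both observations and with all cross and linear cost terms. Under a pointwise matrix inequality it is the unique equilibrium among all admissible controls (Theorem 4.3). No approximating Riccati sequence is used, and $P_3$ may be singular.

**(ii)** The equations have a solution satisfying the inequality under weak coupling. For exponentially stable systems the threshold does not depend on the horizon (Theorem 4.4).

**(iii)** Under a range condition on the noise, the equations are solvable for every horizon and coupling, and one solution gives the best affine strategy (Theorem 4.6).

**(iv)** In a two-robot formation the feedback of [9] is strictly suboptimal for all parameter values. For suitable values, all affine strategies lose an arbitrarily large factor. Thus the inequality in (i) cannot simply be dropped.

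Section 2 formulates the game. Sections 3 and 4 treat the followers and the leader, Section 5 treats the formation, and Section 6 concludes. Appendix A proves an entropy estimate for filtering gains, which is our main tool. Appendix B contains the forward-backward LQ results that we need.

## 2. Problem Formulation

Let $W^0,W^1,W^2$ be independent multidimensional Brownian motions on $[0,T]$, with natural filtration $\mathbb F$. All filtrations are augmented. We write $L^2_{\mathbb H}$ for the square-integrable $\mathbb H$-progressive processes. Matrices carry the Frobenius inner product, $(a;b)$ denotes vertical stacking, and $\Phi_Z(t,s)$ is the transition matrix of $\dot y=Zy$.

The state $X\in\mathbb R^n$ and the observations satisfy
$$
\begin{aligned}
dX&=\Big(AX+\sum_{i=1}^NB_{1i}u_{1i}+B_2u_2+\alpha\Big)dt+\sum_{j=0}^2C_j\,dW^j,& X_0&=x_0,\\
dY_j&=H_jX\,dt+dW^j,& Y_j(0)&=0,\quad j=1,2.
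\end{aligned}
$$
The observations $dY_j=(f_jX+g_j)dt+K_jdW^j$ of [9], with $K_j^{-1}$ bounded, take this form with $H_j=K_j^{-1}f_j$. Player $\iota\in\{11,\dots,1N,2\}$ minimizes
$$
\begin{aligned}
J_\iota=\mathbb E\Big\{\int_0^T\big[&\langle Q_\iota X,X\rangle+2\langle S_\iota X,u_\iota\rangle+\langle R_\iota u_\iota,u_\iota\rangle+2\langle q_\iota,X\rangle+2\langle r_\iota,u_\iota\rangle\big]dt\\
&+\langle G_\iota X_T,X_T\rangle+2\langle g_\iota,X_T\rangle\Big\}.
\end{aligned}
$$

For $u=(u_1,u_2)\in L^2_{\mathbb F}$, let $\mathbb G=(\mathcal G_t)$ be generated by $(Y_1,Y_2)$, and let $\mathbb Y=(\mathcal Y_t)$ be generated by $Y_2$. Both depend on $u$. The pair is *admissible* if $u_1\in L^2_{\mathbb G}$ and $u_2\in L^2_{\mathbb Y}$.

As in [9], the game is open-loop. Let $\mathcal R$ be the set of admissible pairs for which no follower can lower his cost by switching to another control in $L^2_{\mathbb G}$, the other control processes being fixed. Such a switch does not change his information, since he can subtract its effect from the observations.

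A *Stackelberg equilibrium* is a minimizer of $J_2$ over $\mathcal R$. A pair is *affine* if, for a.e. $t$, the components of $u(t)$ lie in the closed linear span of the constants and the Brownian motions.

We assume the following.

**(A1)** All coefficients are deterministic, measurable and bounded.

**(A2)** There is $c_0>0$ such that, for every player, $G_\iota\ge0$ and $\begin{pmatrix}Q_\iota&S_\iota^\top\\S_\iota&R_\iota-c_0I\end{pmatrix}\ge0$.

**Remark 2.1.** Two hypotheses of [9] need adjustment.

First, $Y_2$ cannot be adapted to $Y_1$ alone. If it were, (F1) of Appendix A would give its martingale part as an integral against the innovation of $Y_1$. Then $[Y_1,Y_2]=0$ would force $[Y_2,Y_2]=0$. We therefore let the followers observe both processes. The state equation of [9] is the case $C_0=0$.

Second, [9] takes $R_2$ negative definite. Deterministic controls $u_2$ act on the state in (4.1) below through a compact operator. Large, rapidly oscillating controls then drive $J_2$ to $-\infty$. We therefore take $R_2$ positive.

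## 3. The Followers' Problem

Let $\Sigma^0$ solve the Kalman–Bucy equation
$$
\dot\Sigma^0=A\Sigma^0+\Sigma^0A^\top+\sum_{j=0}^2C_jC_j^\top-\sigma\sigma^\top,\qquad \Sigma^0_0=0,
$$
where $\sigma=(\sigma_1,\sigma_2)$ and $\sigma_j=\Sigma^0H_j^\top+C_j$. The next lemma is [17, Theorem 3.1 and Corollary 3.2].

**Lemma 3.1.** *For an admissible pair put $x_t=\mathbb E[X_t|\mathcal G_t]$ and $dV^j=dY_j-H_jx\,dt$. Then $V=(V^1;V^2)$ is a $\mathbb G$-Brownian motion and*
$$
dx=\Big(Ax+\sum_iB_{1i}u_{1i}+B_2u_2+\alpha\Big)dt+\sigma\,dV.
$$
*The processes $X-x$ and $V$ do not depend on the pair, and $X-x$ has covariance $\Sigma^0$.*

**Proof.** By (F1), the equation holds with some square-integrable gain. Lemma A.1 with $w=0$ identifies this gain as $\sigma$. Hence $X-x$ solves a linear equation that contains no control, and $dV^j=H_j(X-x)dt+dW^j$. ∎

In the following notation, "col" stacks the blocks $i=1,\dots,N$:
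$$
\begin{aligned}
&\bar A=A-\sum_iB_{1i}R_{1i}^{-1}S_{1i},&& B=-\big(B_{11}R_{11}^{-1}B_{11}^\top,\dots,B_{1N}R_{1N}^{-1}B_{1N}^\top\big),\\
&\bar E=\operatorname{diag}\big((A-B_{1i}R_{1i}^{-1}S_{1i})^\top\big),&& \bar Q=\operatorname{col}(Q_{1i}-S_{1i}^\top R_{1i}^{-1}S_{1i}),\\
&a=\alpha-\sum_iB_{1i}R_{1i}^{-1}r_{1i},&& \bar q=\operatorname{col}(q_{1i}-S_{1i}^\top R_{1i}^{-1}r_{1i}),\qquad g_1=\operatorname{col}(g_{1i}).
\end{aligned}
$$
We impose the usual condition for open-loop Nash games [3].

**(A3)** The equation $\dot P+P\bar A+\bar EP+PBP+\bar Q=0$, $P_T=\operatorname{col}(G_{1i})$, has a solution $P=\operatorname{col}(P^i)$ on $[0,T]$.

Put $A_1=\bar A+BP$, $E=\bar E+PB$, $F=PB_2$ and $b=Pa+\bar q$.

**Lemma 3.2.** *An admissible pair belongs to $\mathcal R$ if and only if*
$$
u_{1i}=-R_{1i}^{-1}\big[(B_{1i}^\top P^i+S_{1i})x+B_{1i}^\top\varphi^i+r_{1i}\big],\qquad i=1,\dots,N. \tag{3.1}
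$$
*Here $\varphi=\operatorname{col}(\varphi^i)$ is the unique $\mathbb G$-adapted solution of*
$$
d\varphi=-(E\varphi+Fu_2+b)dt+dM,\qquad \varphi_T=g_1, \tag{3.2}
$$
*with $M$ a square-integrable $\mathbb G$-martingale.*

**Proof.** A deviation in $L^2_{\mathbb G}$ changes $X$ and $x$ by the same $\mathbb G$-adapted process. By orthogonality, we may replace $X$ by $x$ in $J_{1i}$, up to a constant. By convexity, follower $i$ is optimal exactly when
$$
R_{1i}u_{1i}+S_{1i}x+B_{1i}^\top p^i+r_{1i}=0,
$$
where
$$
dp^i=-(A^\top p^i+Q_{1i}x+S_{1i}^\top u_{1i}+q_{1i})dt+dM^i,\qquad p^i_T=G_{1i}x_T+g_{1i}.
$$
After eliminating $u_1$, the drift of $x$ is $\bar Ax+Bp+B_2u_2+a$, and that of $p=\operatorname{col}(p^i)$ is $-(\bar Ep+\bar Qx+\bar q)$. By (A3) and Itô's formula, the equation for $p$ is equivalent to (3.2) for $\varphi=p-Px$. ∎

**Remark 3.3.** (A3) holds if $N=1$. It also holds if $S_{1i}=0$ and the followers share $Q_{1i}$ and $G_{1i}$. In both cases it reduces to a standard Riccati equation. For $N\ge2$, (A3) contains cross terms between the followers that are absent from the equations of [9].

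## 4. The Leader's Problem

Throughout this section (A1)–(A3) hold. Write $D=B_2$ and $H=H_2$, and drop the index $2$ from $Q,S,R,G,q,r$. For a pair in $\mathcal R$,
$$
\begin{aligned}
dx&=(A_1x+B\varphi+Du_2+a)dt+\sigma\,dV,& x(0)&=x_0,\\
d\varphi&=-(E\varphi+Fu_2+b)dt+dM,&\varphi_T&=g_1,\\
dY_2&=Hx\,dt+dV^2.
\end{aligned}\tag{4.1}
$$
A check denotes projection on $\mathbb Y$. Put
$$
e=x-\check x,\qquad \tilde\varphi=\varphi-\check\varphi,\qquad \Sigma^u=\mathbb E[ee^\top],\qquad dU=He\,dt+dV^2.
$$
By (F1) there are $L^u,\gamma^u\in L^2_{\mathbb Y}$, random in general, such that
$$
d\check x=(A_1\check x+B\check\varphi+Du_2+a)dt+L^udU,\qquad d\check\varphi=-(E\check\varphi+Fu_2+b)dt+\gamma^udU. \tag{4.2}
$$
Apply Itô's formula in the identities $\mathbb E[xU^\top]=\mathbb E[\check xU^\top]$ and $\Sigma^u=\mathbb E[xx^\top-\check x\check x^\top]$. This gives
$$
\begin{aligned}
\mathbb EL^u&=\Sigma^uH^\top+\sigma_2,\\
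\dot\Sigma^u&=\mathbb E\big[(A_1e+B\tilde\varphi)e^\top+e(A_1e+B\tilde\varphi)^\top-L^u(L^u)^\top\big]+\sigma\sigma^\top.
\end{aligned}\tag{4.3}
$$

For (4.2) we use the enlarged state of [20, 7]. Define
$$
\mathsf A=\begin{pmatrix}A_1-DR^{-1}S&-DR^{-1}F^\top\\0&E^\top\end{pmatrix},\qquad
\mathsf B=\begin{pmatrix}-DR^{-1}D^\top&B\\B^\top&0\end{pmatrix},
$$
$$
\mathsf Q=\begin{pmatrix}Q&0\\0&0\end{pmatrix}-\begin{pmatrix}S^\top\\F\end{pmatrix}R^{-1}(S,F^\top),\qquad
\mathsf a=\begin{pmatrix}a-DR^{-1}r\\0\end{pmatrix},\qquad
\mathsf q=\begin{pmatrix}q-S^\top R^{-1}r\\b-FR^{-1}r\end{pmatrix}.
$$
Let $\mathsf P=\begin{pmatrix}P_1&P_2\\P_2^\top&-P_3\end{pmatrix}$ and $\mathsf p=(p_1;p_2)$ solve
$$
\begin{aligned}
&\dot{\mathsf P}+\mathsf P\mathsf A+\mathsf A^\top\mathsf P+\mathsf P\mathsf B\mathsf P+\mathsf Q=0,&&\mathsf P_T=\operatorname{diag}(G,0),\\
&\dot{\mathsf p}+(\mathsf A+\mathsf B\mathsf P)^\top\mathsf p+\mathsf P\mathsf a+\mathsf q=0,&&\mathsf p_T=(g_2;g_1).
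\end{aligned}\tag{4.4}
$$
By Lemma B.1, they exist on $[0,T]$ and $P_1,P_3\ge0$. Put $\mathsf K=-R^{-1}(S+D^\top P_1,\ F^\top+D^\top P_2)$.

Lemma B.2 gives $\omega^u\in L^2_{\mathbb Y}$ with $\gamma^u=P_2^\top L^u-P_3^{1/2}\omega^u$. Combined with the orthogonal decomposition $X=(X-x)+e+\check x$, it yields
$$
\begin{aligned}
J_2(u)&\ge c_*+\mathcal I(u),\\
\mathcal I(u)&=\mathbb E\int_0^T\big[\langle P_1L^u,L^u\rangle+|\omega^u|^2+\langle Q,\Sigma^u\rangle\big]dt+\langle G,\Sigma^u_T\rangle.
\end{aligned}\tag{4.5}
$$
Here $c_*=v_0+\int_0^T\langle Q,\Sigma^0\rangle dt+\langle G,\Sigma^0_T\rangle$, and $v_0$ is the leader's value in the problem without noise.

If $L^u$ and $\Sigma^u$ did not depend on the control, $\omega^u=0$ would be optimal. To account for their dependence, we introduce the system
$$
\begin{aligned}
\dot\Sigma&=(A_1+B\Gamma)\Sigma+\Sigma(A_1+B\Gamma)^\top+\sigma\sigma^\top-LL^\top,&\Sigma_0&=0,&&\text{(a)}\\
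-\dot\Gamma&=E\Gamma+\Gamma\mathcal A+\gamma H,&\Gamma_T&=0,&&\text{(b)}\\
\dot\Xi&=\mathcal E^\top\Xi+\Xi\mathcal A^\top+B^\top\Lambda\Sigma,&\Xi_0&=0,&&\text{(c)}\\
-\dot\Lambda&=\Lambda\mathcal A+\mathcal A^\top\Lambda+Q+\Upsilon H+H^\top\Upsilon^\top,&\Lambda_T&=G.&&\text{(d)}
\end{aligned}\tag{4.6}
$$
The unknowns $\Sigma,\Lambda$ are symmetric $n\times n$ matrices, $\Gamma,\Xi$ are $Nn\times n$ matrices, and
$$
\begin{aligned}
&L=\Sigma H^\top+\sigma_2,&&\zeta=\Xi H^\top,&&\gamma=P_2^\top L-P_3\zeta,\\
&\mathcal A=A_1+B\Gamma-LH,&&\mathcal E=E+\Gamma B,&&\Upsilon=P_1L+(P_2-\Gamma^\top)\zeta.
\end{aligned}
$$
Given a solution, the leader runs a filter $z=(z^1;z^2)\in\mathbb R^{n+Nn}$ and uses the feedback
$$
\begin{aligned}
dz&=\big[(\mathsf A+\mathsf B\mathsf P)z+\mathsf B\mathsf p+\mathsf a\big]dt+(L;\zeta)(dY_2-Hz^1dt),\qquad z_0=(x_0;0),\\
\bar u_2&=\mathsf Kz-R^{-1}(D^\top p_1+r).
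\end{aligned}\tag{4.7}
$$
The followers use (3.1) with
$$
\varphi=P_2^\top z^1-P_3z^2+p_2+\Gamma(x-z^1). \tag{4.8}
$$

**Lemma 4.1.** *Every solution of (4.6) defines in this way an affine pair $\bar u\in\mathcal R$. It is the only pair in $\mathcal R$ with leader's control $\bar u_2$, and*
$$
J_2(\bar u)=c_*+\mathcal I(\bar u)=c_*+\int_0^T\big[\langle P_1L,L\rangle+\langle P_3\zeta,\zeta\rangle+\langle Q,\Sigma\rangle\big]dt+\langle G,\Sigma_T\rangle. \tag{4.9}
$$

**Proof.** Starting from the control-independent process $V$, solve
$$
d\bar e=(A_1+B\Gamma)\bar e\,dt+\sigma\,dV-L\,d\bar U,\qquad d\bar U=H\bar e\,dt+dV^2, \tag{4.10}
$$
with zero initial values. By (4.6a) and the Kalman–Bucy theorem, $\bar U$ is a Brownian motion and $\bar e_t\sim N(0,\Sigma_t)$ is independent of $\bar U_{[0,t]}$.

Solve (4.7) with $d\bar U$ in place of $dY_2-Hz^1dt$, and put $y=\mathsf Pz+\mathsf p$. By (4.4), the pair $(z^1,y^2)$ satisfies (4.2) with gains $L,\gamma$ and noise $\bar U$. By (4.6b), $\Gamma\bar e$ has drift $-(E\Gamma+\gamma H)\bar e$. Hence $x=z^1+\bar e$ and $\varphi=y^2+\Gamma\bar e$ satisfy the first two equations of (4.1), with $M$ an integral against $V$.

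Define $\bar u_1$ by (3.1), and let $X$ be the resulting state. Then $X-x$ solves the same equation as the error in Lemma 3.1. Therefore $dY_j=H_jx\,dt+dV^j$ and $d\bar U=dY_2-Hz^1dt$.

It follows that $z$ solves a linear equation driven by $Y_2$, and $x$ solves one driven by $(Y_1,Y_2)$. So the pair is admissible, $\mathbb Y$ is generated by $\bar U$, and $\check x=z^1$. Lemma 3.2 gives $\bar u\in\mathcal R$, and the equality case of Lemma B.2 gives (4.9).

Finally, $V$ is a Brownian motion in the followers' filtration of every admissible pair. Thus $\varphi$ solves (3.2) for every such pair with $u_2=\bar u_2$. For a pair in $\mathcal R$, this determines $x$ and $u_1$. ∎

We now compare $\bar u$ with an arbitrary $u\in\mathcal R$. With the error $e$ of $u$, define $\eta$ by
$$
\dot\eta=\mathcal E^\top\eta+B^\top\Lambda e,\qquad \eta_0=0.
$$
By (F1), $d\check\eta=\mathcal E^\top\check\eta\,dt+\zeta^udU$ for some $\zeta^u\in L^2_{\mathbb Y}$. Put
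$$
\Delta L=L^u-L,\qquad \Delta\zeta=\zeta^u-\zeta,\qquad\Delta\omega=\omega^u-P_3^{1/2}\zeta,\qquad \delta=\tilde\varphi-\Gamma e,
$$
$$
\theta=\gamma^u-\gamma-\Gamma\Delta L=(P_2^\top-\Gamma)\Delta L-P_3^{1/2}\Delta\omega.
$$

**Lemma 4.2.** *For every $u\in\mathcal R$,*
$$
\delta_s=\mathbb E\Big[\int_s^T\Phi_{\mathcal E^\top}(t,s)^\top\theta_t\,dU_t\,\Big|\,\mathcal G_s\Big], \tag{4.11}
$$
$$
\mathcal I(u)-\mathcal I(\bar u)=\mathbb E\int_0^T\big[\langle(P_1-\Lambda)\Delta L,\Delta L\rangle+|\Delta\omega|^2+2\langle\theta,\Delta\zeta\rangle\big]dt. \tag{4.12}
$$

**Proof.** Subtract (4.2) from (4.1) and use (4.6b). This gives
$$
d\delta=-\mathcal E\delta\,dt-\theta\,dU+dM-\Gamma\sigma\,dV-(\gamma-\Gamma L)dV^2,\qquad\delta_T=0.
$$
The last three terms are increments of $\mathbb G$-martingales, so (4.11) follows.

Put $\Psi_t=\Phi_{\mathcal E^\top}(t,0)$ and $\mathcal M_t=\int_0^t\Psi^\top\theta\,dU$. Note that $e_t$ is $\mathcal G_t$-measurable and orthogonal to $\mathcal M_t$. Also $\Psi_T^{-1}\check\eta_T=\int_0^T\Psi^{-1}\zeta^udU$. Hence (4.11) yields
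$$
\begin{aligned}
\mathbb E\int_0^T\langle\Lambda e,B\delta\rangle dt
&=\mathbb E\int_0^T\langle\Psi_t^{-1}B^\top\Lambda e_t,\mathcal M_T-\mathcal M_t\rangle dt\\
&=\mathbb E\langle\Psi_T^{-1}\eta_T,\mathcal M_T\rangle=\mathbb E\int_0^T\langle\zeta^u,\theta\rangle dt.
\end{aligned}\tag{4.13}
$$

Let $\Delta\Sigma=\Sigma^u-\Sigma$. By (4.3) and (4.6a), we have $\mathbb E\Delta L=\Delta\Sigma H^\top$ and
$$
\tfrac{d}{dt}\Delta\Sigma=\mathcal A\Delta\Sigma+\Delta\Sigma\mathcal A^\top+\mathbb E\big[B\delta e^\top+e\delta^\top B^\top-\Delta L\Delta L^\top\big].
$$
Pair this equation with (4.6d) and use (4.13):
$$
\langle G,\Delta\Sigma_T\rangle+\mathbb E\int_0^T\big[\langle Q,\Delta\Sigma\rangle+2\langle\Upsilon,\Delta L\rangle\big]dt
=\mathbb E\int_0^T\big[2\langle\zeta^u,\theta\rangle-\langle\Lambda\Delta L,\Delta L\rangle\big]dt.
$$
Expanding the squares in (4.5) shows that $\mathcal I(u)-\mathcal I(\bar u)$ equals the left side plus
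$$
\mathbb E\int_0^T\big[\langle P_1\Delta L,\Delta L\rangle+|\Delta\omega|^2-2\langle\zeta,\theta\rangle\big]dt.
$$
This proves (4.12). ∎

The integrand in (4.12) has no definite sign. However, the filtering gains can change only through $\theta$. To quantify this, put
$$
\mathbf A=\begin{pmatrix}A_1+B\Gamma&0\\B^\top\Lambda&\mathcal E^\top\end{pmatrix},\qquad \mathbf H=(H,0),\qquad\boldsymbol\sigma_j=(\sigma_j;0),\qquad\mathbf L=(L;\zeta).
$$
By (4.6a) and (4.6c), $(\Sigma;\Xi)$ is the first block column of the Kalman–Bucy covariance for these data. Thus $\mathbf L$ is their Kalman gain. For $\nu>0$ consider
$$
\begin{aligned}
\dot\Pi&=(\mathbf A-\mathbf L\mathbf H)\Pi+\Pi(\mathbf A-\mathbf L\mathbf H)^\top+\Pi\mathbf H^\top\mathbf H\Pi+\boldsymbol\sigma_1\boldsymbol\sigma_1^\top+\nu I,&\Pi_0&=\nu I,\\
\dot\kappa&=\mathcal E^\top\kappa+\kappa\mathcal E+B^\top(\sigma_1\sigma_1^\top+\nu I)^{-1}B,&\kappa_0&=0.
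\end{aligned}\tag{4.14}
$$

**Condition (C).** There are $\nu,\mu>0$ such that $\Pi$ exists on $[0,T]$ and, for a.e. $t$, the quadratic form
$$
\begin{aligned}
\mathcal Q_t(v_1,v_2,v_3)={}&\langle(P_1-\Lambda)v_1,v_1\rangle+|v_3|^2+2\langle\vartheta,v_2\rangle\\
&+\mu\langle\Pi^{-1}(v_1;v_2),(v_1;v_2)\rangle-\mu\langle\kappa\vartheta,\vartheta\rangle
\end{aligned}
$$
is positive definite on $\mathbb R^n\times\mathbb R^{Nn}\times\mathbb R^{Nn}$. Here $\vartheta=(P_2^\top-\Gamma)v_1-P_3^{1/2}v_3$.

We can now state the main theorem.

**Theorem 4.3.** *Let (A1)–(A3) hold, and suppose that a solution of (4.6) satisfies (C). Then the pair $\bar u$ given by (4.7), (4.8) and (3.1) is the unique Stackelberg equilibrium. The leader's optimal cost is (4.9).*

**Proof.** Let $u\in\mathcal R$. The process $\mathbf e=(e;\eta-\check\eta)$ satisfies the hypotheses of Lemma A.1, with $w=(B\delta;0)$ and $\mathbf L'=(L^u;\zeta^u)$. Therefore
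$$
\begin{aligned}
\mathbb E\int_0^T\big|\Pi^{-1/2}(\Delta L;\Delta\zeta)\big|^2dt
&\le\mathbb E\int_0^T\big|(\sigma_1\sigma_1^\top+\nu I)^{-1/2}B\delta\big|^2dt\\
&\le\mathbb E\int_0^T\langle\kappa\theta,\theta\rangle dt.
\end{aligned}
$$
The second inequality follows from (4.11), Jensen's inequality, the Itô isometry in $\mathbb Y$ and Fubini's theorem. Together with (4.5), (4.9) and (4.12), this gives
$$
J_2(u)-J_2(\bar u)\ge\mathcal I(u)-\mathcal I(\bar u)\ge\mathbb E\int_0^T\mathcal Q_t(\Delta L,\Delta\zeta,\Delta\omega)\,dt\ge0,
$$
where $\mathcal Q_t$ is summed over columns.

Suppose that $J_2(u)=J_2(\bar u)$. Then $\Delta L=0$ and $\Delta\omega=0$, so $\theta=0$ and $\delta=0$. Thus $(e,U)$ solves (4.10), and $U=\bar U$. Equality also holds in (4.5), so Lemma B.2 gives $u_2=\bar u_2$. Lemma 4.1 then gives $u_1=\bar u_1$. ∎

Next we verify the hypotheses of Theorem 4.3 from the data. Call a matrix function $Z$ *$K$-stable* if $|\Phi_Z(t,s)|\le Ke^{-(t-s)/K}$ for $0\le s\le t\le T$. Put
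$$
\|Z\|_*^2=\sup_t\int_{[t,t+1]\cap[0,T]}|Z|^2ds.
$$

**Theorem 4.4.** *For each $K\ge1$ there is $\varepsilon>0$, depending only on $K$ and the dimensions and not on $T$, with the following property. Let (A1)–(A3) hold, and suppose that:*

1. *$c_0^{-1},G,Q,A_1,B,D,E,F,H,\sigma$ are bounded by $K$;*
2. *$A_1$, $A_1-\sigma_2H$ and $E^\top$ are $K$-stable;*
3. *$\|B\|_*\|F\|_*\le\varepsilon$.*

*Then (4.6) has a solution satisfying (C). Hence the game has a unique Stackelberg equilibrium, given by (4.7), (4.8) and (3.1).*

**Proof.** Write $b_*=\|B\|_*$ and $f_*=\|F\|_*$. Constants $C$ depend only on $K$ and the dimensions.

In the notation of Appendix B, stability gives $j_s(\xi,0)\le C|\xi|^2$ and $|\psi_s|\le Cf_*\|k\|_{L^2}$. By Lemma B.1,
$$
|P_1|\le C,\qquad |P_2^\top\xi-P_3h|^2\le Cf_*^2\big(\langle P_1\xi,\xi\rangle+\langle P_3h,h\rangle\big).
$$
Hence $|P_2|\le Cf_*$ and $|P_3|\le Cf_*^2$.

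*Step 1: the forward equations.* Let $\rho\ge1$ and assume $\rho^2b_*f_*\le1/(2K^2)$. Take continuous $\Gamma$ and continuous symmetric $\Lambda$ with
$$
|\Gamma|\le\rho f_*,\qquad|\Lambda|\le\rho. \tag{4.15}
$$
By Gronwall's inequality, $A_0=A_1+B\Gamma-\sigma_2H$ and $\mathcal E^\top$ are $2K$-stable. Equation (4.6a) can be written in the two forms
$$
\begin{aligned}
\dot\Sigma&=A_0\Sigma+\Sigma A_0^\top-\Sigma H^\top H\Sigma+\sigma_1\sigma_1^\top\\
&=\mathcal A\Sigma+\Sigma\mathcal A^\top+\Sigma H^\top H\Sigma+\sigma_1\sigma_1^\top.
\end{aligned}
$$
The first form gives $0\le\Sigma\le CI$. The second gives $\int_0^t|\Phi_{\mathcal A}(t,\tau)\Sigma H^\top|^2d\tau\le C$. Now
$$
\Phi_{\mathcal A}(t,s)=\Phi_{A_0}(t,s)-\int_s^t\Phi_{\mathcal A}(t,\tau)\Sigma H^\top H\,\Phi_{A_0}(\tau,s)\,d\tau.
$$
The Cauchy–Schwarz and Young inequalities give $|\Phi_{\mathcal A}(t,s)|\le C$ and $\int_0^t|\Phi_{\mathcal A}(t,s)|^2ds\le C$. Consequently
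$$
(t-s)|\Phi_{\mathcal A}(t,s)|^2\le\int_s^t|\Phi_{\mathcal A}(t,\tau)|^2|\Phi_{\mathcal A}(\tau,s)|^2d\tau\le C.
$$
So $\Phi_{\mathcal A}$ has norm at most $1/2$ over intervals of a fixed length, and $\mathcal A$ is $C$-stable. Equation (4.6c) then gives $|\Xi|\le C\rho b_*$.

*Step 2: a fixed point.* It follows that
$$
|\gamma|\le C(f_*+\rho b_*f_*^2)\le Cf_*,\qquad|\Upsilon|\le C(1+\rho^2b_*f_*)\le C.
$$
Solve (4.6b) and (4.6d) as linear equations, with $\mathcal A,\gamma,\Upsilon$ frozen. The solutions satisfy $|\Gamma'|\le Cf_*$ and $|\Lambda'|\le C$, where $C$ does not depend on $\rho$.

Fix $\rho=\max(C,1)$. The map $(\Gamma,\Lambda)\mapsto(\Gamma',\Lambda')$ preserves the closed convex set (4.15). It is continuous in the uniform norm, and its image is uniformly Lipschitz in time. Schauder's theorem gives a solution of (4.6).

*Step 3: condition (C).* The matrix $\mathbf A_0=\mathbf A-\boldsymbol\sigma_2\mathbf H$ is block triangular, with stable diagonal blocks and a bounded off-diagonal block. It is therefore $C$-stable, and the covariance $\boldsymbol\Sigma$ of Appendix A is bounded by $C$.

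By (A.1), the matrix $\Theta=\Pi-\boldsymbol\Sigma$ satisfies
$$
\sup_{[0,t]}|\Theta|\le C\nu+C\sup_{[0,t]}|\Theta|^2
$$
as long as it exists. For a small $\nu$ depending only on $K$ and the dimensions, continuity shows that $\Pi$ exists on $[0,T]$ and $\Pi\le CI$.

Moreover, $|\kappa|\le Cb_*^2$, $|\vartheta|\le Cf_*(|v_1|+|v_3|)$ and $f_*\le K$. Hence
$$
\begin{aligned}
\mathcal Q_t\ge{}&|v_3|^2-C|v_1|^2-C(|v_1|+|v_3|)|v_2|+\frac\mu C(|v_1|^2+|v_2|^2)\\
&-C\mu\varepsilon^2(|v_1|^2+|v_3|^2).
\end{aligned}
$$
Choose $\mu$ large, and then $\varepsilon$ small. ∎

**Remark 4.5.** On a bounded horizon, hypothesis 2 follows from hypothesis 1 after enlarging $K$. With the other data fixed, Theorem 4.4 thus applies when $T$ is small. On any fixed horizon it applies when all $B_{1i}$ are small or when $B_2$ is small. For small $T$ or small $B_{1i}$, (A3) is automatic.

For arbitrary coupling we use the following range condition. It holds, for example, if $\sigma_1\sigma_1^\top$ is uniformly positive definite.

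**(A4)** $B=\sigma_1\beta$ for a bounded measurable matrix function $\beta$.

**Theorem 4.6.** *Under (A1)–(A4), system (4.6) has a solution whose pair $\bar u$ minimizes $J_2$ over all affine pairs in $\mathcal R$.*

**Proof.** Call $(\Sigma,\Gamma,\omega)\in H^1\times H^1\times L^2$ *feasible* if it solves (4.6a) and (4.6b) with $\gamma=P_2^\top L-P_3^{1/2}\omega$. Give it the cost $\mathcal I$ of (4.5).

*Step 1: an a priori bound.* Suppose these two differential equations hold on $[s,T]$, with $\Sigma\ge0$ and $\Gamma_T=0$. Put $Z=\Gamma\Sigma\Gamma^\top$ and $\gamma_0=\gamma-\Gamma\Sigma H^\top$. Direct differentiation gives
$$
\dot Z+EZ+ZE^\top=\Gamma\sigma_1\sigma_1^\top\Gamma^\top+\gamma_0\gamma_0^\top-\gamma\gamma^\top.
$$
Multiply by $\Phi_{E^\top}(t,0)$ on the right and by its transpose on the left. Take traces and integrate. Since $Z_s\ge0$ and $Z_T=0$,
$$
\int_s^T(|\Gamma\sigma_1|^2+|\gamma_0|^2)dt\le C\int_s^T|\gamma|^2dt.
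$$
By (A4), equation (4.6b) reads
$$
-\dot\Gamma=E\Gamma+\Gamma(A_1-\sigma_2H)+(\Gamma\sigma_1)\beta\Gamma+\gamma_0H.
$$
Gronwall's inequality now bounds $\Gamma$ in $L^\infty(s,T)$ and in $H^1(s,T)$ in terms of $\|\gamma\|_{L^2}$, uniformly in $s$.

*Step 2: affine pairs give feasible triples.* For an affine $u\in\mathcal R$, the processes $x,\varphi,Y_2$ and their projections are jointly Gaussian. A continuous Gaussian martingale has deterministic brackets. So $L^u,\gamma^u,\omega^u$ are deterministic, and $L^u=\Sigma^uH^\top+\sigma_2$.

Solve (4.6b) backward with the gains $L^u,\gamma^u$. On its interval of existence, the computation of (4.11) applies with $\theta=0$ and gives $\tilde\varphi=\Gamma e$. By (4.3), $\Sigma^u$ satisfies (4.6a) there. Step 1 excludes blow-up. Thus $(\Sigma^u,\Gamma,\omega^u)$ is feasible, with cost $\mathcal I(u)$.

*Step 3: a minimizing triple exists.* There is a feasible triple with $\Gamma=0$ and $\gamma=0$. Its $\omega$ is bounded, by (B.3) with $k=0$. Lemma B.1 and the bound $|\psi_s|^2\le Cj_s$ give, for every feasible triple,
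$$
|\gamma|^2\le C(\langle P_1L,L\rangle+|\omega|^2).
$$
Along a minimizing sequence, $\omega$ and $\gamma$ are therefore bounded in $L^2$. By Step 1, $\Gamma$ is bounded in $H^1$, and then so is $\Sigma$. A subsequence converges uniformly in $(\Sigma,\Gamma)$ and weakly in $\omega$. The limit is feasible and minimizes $\mathcal I$.

*Step 4: multipliers.* The two equations define a $C^1$ constraint with values in $L^2\times L^2$. On the space with $\Sigma_0=0$ and $\Gamma_T=0$, its derivative in $(\Sigma,\Gamma)$ is an isomorphism plus a compact operator. The full derivative thus has closed range.

The Lagrange multiplier rule [8, Chapter 1] gives a nonzero $(\lambda_0,\Lambda,\Xi)\in\{0,1\}\times L^2\times L^2$, with $\Lambda$ symmetric, for which
$$
\lambda_0\mathcal I+\int_0^T\big[\langle\Lambda,\text{right side of (4.6a)}-\dot\Sigma\rangle+2\langle\Xi,\dot\Gamma+E\Gamma+\Gamma\mathcal A+\gamma H\rangle\big]dt
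$$
is stationary. Put $\zeta=\Xi H^\top$. Variation in $\omega$ gives $\lambda_0\omega=P_3^{1/2}\zeta$. Variation in $\Gamma$ gives (4.6c). Variation in $\Sigma$ gives (4.6d), with $Q,G,P_1$ multiplied by $\lambda_0$.

Suppose that $\lambda_0=0$. Then, for a.e. $s$, the columns of $\zeta_s$ are orthogonal to the space $\mathcal Z_s=\operatorname{Ran}P_3(s)$ of Lemma B.1. In particular $P_2\zeta=0$. We also have
$$
\Gamma_s=\int_s^T\Phi_{E^\top}(t,s)^\top\gamma_tH_t\Phi_{\mathcal A}(t,s)\,dt.
$$
The columns of $\gamma_t$ lie in $\mathcal Z_t$. Extending controls by zero shows that $\Phi_{E^\top}(t,s)^\top\mathcal Z_t\subset\mathcal Z_s$. Hence $\Gamma^\top\zeta=0$. The equation for $\Lambda$ is then homogeneous with zero terminal value. So $\Lambda=0$, and then $\Xi=0$, a contradiction.

Thus $\lambda_0=1$ and (4.6) holds. The conclusion follows from (4.5), Step 2 and (4.9). ∎

## 5. Application to formation control

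### 5.1. Model Formulation

Two velocity-controlled robots move on a line, and $X$ is the error in their spacing. Four events occur on successive unit intervals: a gust, a noisy maneuver of the follower, a measurement by the leader, and a correction by the leader. With $T=4$, $X_0=0$ and parameters $\varsigma,c_1,c_2>0$, let
$$
dX=(1_{[1,2]}u_1+1_{[3,4]}u_2)dt+(\varsigma1_{[0,1]}+1_{[1,2]})dW^1,
$$
$$
Y_1=W^1,\qquad dY_2=1_{[2,3]}X\,dt+dW^2,\qquad J_j=\mathbb E\Big[X_4^2+c_j\int_0^4u_j^2dt\Big].
$$
Assumptions (A1)–(A4) hold, and $x=X$. An admissible pair belongs to $\mathcal R$ exactly when
$$
u_1(t)=-c_1^{-1}1_{[1,2]}(t)\,\mathbb E[X_4|\mathcal G_t]. \tag{5.1}
$$
For fixed $\varsigma,c_2$ and large $c_1$, Theorem 4.4 gives the unique equilibrium. Put
$$
\mathcal N=W^2_3-W^2_2,\qquad O=Y_2(3)-Y_2(2)=X_2+\mathcal N.
$$

### 5.2. Comparison of strategies

For $N=1$, the feedback of [9] is (4.7) with $\zeta=0$, with $z^1=\check x$ and a deterministic filter gain. Indeed, the multiplier used there has no martingale part. In the present model this means that $L^u$ is deterministic, $\check x=0$ on $[0,2]$, and
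$$
u_2=-(1+c_2)^{-1}\check x_3\,1_{[3,4]}.
$$
Call such a pair in $\mathcal R$ *separated*.

**Proposition 5.1.** *For all $\varsigma,c_1,c_2>0$, a separated pair exists. Every separated pair costs the leader strictly more than some affine pair in $\mathcal R$.*

**Proof.** Consider $u_2=\lambda O1_{[3,4]}$ with $\lambda>-1$. Then (5.1) is the optimality condition for minimizing $\mathbb E[(1+\lambda)X_2^2+c_1\int u_1^2dt]$. Its unique solution on $[1,2]$ is
$$
u_1=-\frac{X}{c_1/(1+\lambda)+2-t}.
$$
This gives an affine pair in $\mathcal R$, with
$$
v(\lambda):=\mathbb EX_2^2=\tau^2\varsigma^2+\tau,\qquad\tau=\frac{c_1}{c_1+1+\lambda}.
$$
Note that $v(\lambda)$ is the leader's error variance at time $2$, and that $v'<0$. His cost and its derivative are
$$
\begin{aligned}
J(\lambda)&=[(1+\lambda)^2+c_2\lambda^2]v+(1+c_2)\lambda^2,\\
J'(\lambda)&=2[v+(1+c_2)(1+v)\lambda]+[(1+\lambda)^2+c_2\lambda^2]v'.
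\end{aligned}
$$

For a separated pair, (4.3) gives $L^u_t=v/(1+v(t-2))$ on $[2,3]$, where $v=\mathbb EX_2^2$. Hence $\check x_3=vO/(1+v)$. So the separated pairs are exactly those above with
$$
\lambda=-\frac{v(\lambda)}{(1+c_2)(1+v(\lambda))}.
$$
This equation has a root in $(-1,0)$, by the intermediate value theorem. At every root the first bracket in $J'$ vanishes, so $J'<0$. ∎

The next construction adapts the quantization idea of [19, 15] to a follower who minimizes his own cost.

**Proposition 5.2.** *For every $\epsilon>0$ there are $\varsigma,c_1,c_2>0$ such that every affine pair in $\mathcal R$ has $J_2\ge1/4$, while some pair in $\mathcal R$ has $J_2\le\epsilon$.*

**Proof.** Set $\varsigma=2+1/c_1$.

*Affine pairs.* Put $\xi=\int_3^4u_2\,dt$ and $\lambda=\operatorname{Cov}(\xi,\mathcal N)$. Write $k_t=\operatorname{Cov}(X_t,W^1_1)$. Each $Y_2(t)$ satisfies
$$
\operatorname{Cov}(Y_2(t),W^1_1)=k_2\operatorname{Cov}(Y_2(t),\mathcal N).
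$$
By joint Gaussianity, $\xi$ lies in the closed span of the constants and $Y_2$, so it satisfies the same relation. Thus $k_4=(1+\lambda)k_2$.

By (5.1), $k_2=\varsigma-k_4/c_1$. If $|\lambda|\le1/2$, these relations give
$$
k_4=\frac{\varsigma}{(1+\lambda)^{-1}+c_1^{-1}}\ge1.
$$
In every case, Bessel's inequality gives $J_2\ge k_4^2+\lambda^2\ge1/4$.

*A nonlinear pair.* Let $\mathsf n(y)$ be a point of $\ell\mathbb Z$ nearest to $y$. The function
$$
\mathcal V(x)=\tfrac12\mathbb E\,|x+\mathcal N-\mathsf n(x+\mathcal N)|^2
$$
is smooth and $\ell$-periodic, and $\mathcal V'(x)=x-\mathbb E\,\mathsf n(x+\mathcal N)$. Put $\phi(t,x)=\mathbb E\exp(-\mathcal V(x+W^1_{2-t})/c_1)$, and take
$$
u_1=1_{[1,2]}\,\partial_x\log\phi(t,X_t),\qquad u_2=-1_{[3,4]}\,\mathsf n(O).
$$
The function $h=\partial_x\log\phi$ is smooth and periodic, and solves $h_t+hh_x+\frac12h_{xx}=0$. So the pair is admissible and $u_1$ is a martingale on $[1,2]$. Its final value is $-\mathcal V'(X_2)/c_1=-\mathbb E[X_4|\mathcal G_2]/c_1$. Hence (5.1) holds.

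Given $X_1$, the density of $X_2$ is proportional to $\exp(-(x-X_1)^2/2-\mathcal V(x)/c_1)$. The periodized Gaussian is bounded above and below by positive constants depending only on $\ell$. As $c_1\to0$, the law of $X_2$ modulo $\ell$ therefore concentrates on the minimizers of $\mathcal V$, uniformly in $\varsigma$.

We have $\mathbb EX_4^2=\mathbb Eg(X_2)$, where $g(x)=\mathbb E|x-\mathsf n(x+\mathcal N)|^2$ is continuous and periodic. Let $x\in[-\ell/2,\ell/2]$ minimize $\mathcal V$. Since $\mathcal V(0)\le1/2$, the triangle inequality gives $|x|\le\sqrt{2\mathcal V(x)}+1\le2$. Since $\mathcal V'(x)=0$,
$$
g(x)=\operatorname{Var}\mathsf n(x+\mathcal N)\le\sup_{|y|\le2}\mathbb E\,\mathsf n(y+\mathcal N)^2.
$$
The right side tends to $0$ as $\ell\to\infty$. Choose $\ell$, and then $c_1$, so that $\mathbb EX_4^2\le\epsilon/2$. Finally, choose $c_2$ so that $c_2\mathbb E\,\mathsf n(O)^2\le\epsilon/2$. ∎

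## 6. Conclusion

When the followers know more than the leader, the leader's filter must be designed together with his control. System (4.6) does this, through the extra filter gain $\zeta$. Under (A1)–(A3) and (C), and in particular under weak coupling, the resulting feedback is the unique equilibrium among all admissible controls. Under (A1)–(A4), a solution of (4.6) gives the best affine strategy for any coupling.

Proposition 5.2 shows that some restriction is needed for an affine strategy to be globally optimal. We do not claim that (C) is necessary, and we leave open the existence of a nonlinear equilibrium when it fails.

## Appendix A. Stability of the Filtering Gain

Let $(V^1;V^2)$ be a Brownian motion in a filtration $\mathbb H$, and let $Y=\int_0^\cdot f\,dt+V^2$ with $f\in L^2_{\mathbb H}$. Let $\mathbb Y$ be generated by $Y$, and put $U=Y-\int_0^\cdot\check f\,dt$. Write $\mathbb W$ for Wiener measure and $\operatorname{Ent}$ for entropy relative to it. We use three classical facts.

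**(F1)** $U$ is a $\mathbb Y$-Brownian motion, and every square-integrable $\mathbb Y$-martingale is a constant plus an integral against $U$ [5]. Consequently, if $d\xi=g\,dt+dM$, with $\xi_0$, $g$ and the $\mathbb H$-martingale $M$ square-integrable, then $d\check\xi=\check g\,dt+\phi\,dU$ for some $\phi\in L^2_{\mathbb Y}$.

**(F2)** $\operatorname{Law}(Y)\ll\mathbb W$, and $\operatorname{Ent}(\operatorname{Law}(Y))=\frac12\mathbb E\int_0^T|\check f|^2dt\le\frac12\mathbb E\int_0^T|f|^2dt$ [12, Chapter 7].

**(F3)** If $\int e^\phi d\mathbb W=1$, then $\int\phi\,d\pi\le\operatorname{Ent}(\pi)$ for every probability $\pi$ with $\phi\in L^1(\pi)$.

For bounded deterministic $\mathbf A,\mathbf H,\boldsymbol\sigma_1,\boldsymbol\sigma_2$, put $\mathbf A_0=\mathbf A-\boldsymbol\sigma_2\mathbf H$. The Kalman–Bucy covariance and gain are given by
$$
\dot{\boldsymbol\Sigma}=\mathbf A_0\boldsymbol\Sigma+\boldsymbol\Sigma\mathbf A_0^\top-\boldsymbol\Sigma\mathbf H^\top\mathbf H\boldsymbol\Sigma+\boldsymbol\sigma_1\boldsymbol\sigma_1^\top,\qquad\boldsymbol\Sigma_0=0,\qquad\mathbf L=\boldsymbol\Sigma\mathbf H^\top+\boldsymbol\sigma_2.
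$$
The equation for $\Pi$ in (4.14) is equivalent to the following equation for $\Theta=\Pi-\boldsymbol\Sigma$:
$$
\dot\Theta=\mathbf A_0\Theta+\Theta\mathbf A_0^\top+\Theta\mathbf H^\top\mathbf H\Theta+\nu I,\qquad\Theta_0=\nu I. \tag{A.1}
$$
Its solution is positive definite. It exists on $[0,T]$ for small $\nu$, by continuous dependence. Put $\mathbf N=\boldsymbol\sigma_1\boldsymbol\sigma_1^\top+\nu I$.

The proof below draws on the variational view of filtering in [14].

**Lemma A.1.** *Suppose $\Pi$ exists on $[0,T]$. Let $w\in L^2_{\mathbb H}$ and $\mathbf L'\in L^2_{\mathbb Y}$, and suppose that*
$$
d\mathbf e=(\mathbf A\mathbf e+w)dt+\boldsymbol\sigma_1dV^1+\boldsymbol\sigma_2dV^2-\mathbf L'dU,\qquad\mathbf e_0=0,
$$
*with $\check{\mathbf e}=0$, $\check w=0$ and $f-\check f=\mathbf H\mathbf e$. Then*
$$
\mathbb E\int_0^T|\Pi^{-1/2}(\mathbf L'-\mathbf L)|^2dt\le\mathbb E\int_0^T|\mathbf N^{-1/2}w|^2dt.
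$$

**Proof.** *Step 1: auxiliary processes.* Define $\mathbb Y$-adapted processes by
$$
dm=(\mathbf A-\mathbf L\mathbf H+\mathbf N\Pi^{-1})m\,dt+(\mathbf L'-\mathbf L)dU,\qquad m_0=0,\qquad\lambda=\Pi^{-1}m.
$$
Itô's formula and (4.14) give
$$
\mathbb E\Big[\langle\Pi_T\lambda_T,\lambda_T\rangle+\int_0^T|\mathbf Hm|^2dt\Big]=\mathbb E\int_0^T\big[|\Pi^{-1/2}(\mathbf L'-\mathbf L)|^2+\langle\mathbf N\lambda,\lambda\rangle\big]dt. \tag{A.2}
$$
Put $\chi=\mathbf N^{-1}w+\lambda$, and solve $\dot k=\mathbf A_0k+\nu\chi$ with $k_0=0$. By (A.1),
$$
\tfrac d{dt}\langle\Theta^{-1}k,k\rangle\le\nu|\chi|^2-|\mathbf Hk|^2.
$$
Therefore
$$
2\langle\lambda_T,k_T\rangle+\int_0^T|\mathbf Hk|^2dt\le\langle\Theta_T\lambda_T,\lambda_T\rangle+\nu\int_0^T|\chi|^2dt. \tag{A.3}
$$
Now set
$$
\epsilon=\mathbf e+m-k,\qquad V'=V^1+\int_0^\cdot\boldsymbol\sigma_1^\top\chi\,dt,\qquad Y'=U+\int_0^\cdot\mathbf Hm\,dt.
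$$
Using $dV^2=dU-\mathbf H\mathbf e\,dt$, we find
$$
d\epsilon=\mathbf A_0\epsilon\,dt+\boldsymbol\sigma_1dV'-\boldsymbol\Sigma\mathbf H^\top dY',\qquad\epsilon_0=0. \tag{A.4}
$$

*Step 2: a Gaussian reference law.* On Wiener space with coordinates $(v',y')$, define $\epsilon$ by (A.4), and put
$$
\mathcal D=\exp\Big(\int_0^T\langle\mathbf H\epsilon,dy'\rangle-\frac12\int_0^T|\mathbf H\epsilon|^2dt\Big).
$$
Since $\epsilon$ is Gaussian with bounded variance, Novikov's condition holds on short intervals. So $\mathcal D$ is a probability density.

Under this density, $(v',y'-\int\mathbf H\epsilon\,dt)$ is a Brownian motion. Equation (A.4) then identifies $\epsilon$ as the Kalman–Bucy error and $y'$ as its innovation. Thus $y'$ is a Brownian motion independent of $\epsilon_T\sim N(0,\boldsymbol\Sigma_T)$. For $\mathbb W$-a.e. $y'$ and all vectors $l$, it follows that
$$
\int\exp\big(\langle l,\epsilon_T\rangle-\tfrac12\langle\boldsymbol\Sigma_Tl,l\rangle\big)\,\mathcal D(v',y')\,\mathbb W(dv')=1. \tag{A.5}
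$$
By (F2), the law of $(V',Y')$ is absolutely continuous with respect to Wiener measure. Hence these functionals can be evaluated at $(V',Y')$, where they agree with the corresponding integrals on the original space.

*Step 3: the entropy estimate.* Apply (F2) to $(V',Y)$ and to $Y$. The chain rule for entropy gives
$$
2\,\mathbb E\operatorname{Ent}(\operatorname{Law}(V'|Y))\le\mathbb E\int_0^T\big[|\boldsymbol\sigma_1^\top\chi|^2+|\mathbf H\mathbf e|^2\big]dt. \tag{A.6}
$$
Since $dY'=\mathbf H(\mathbf e+m)dt+dV^2$ and $\check{\mathbf e}=0$,
$$
2\,\mathbb E\log\mathcal D(V',Y')=\mathbb E\int_0^T\big[|\mathbf H\mathbf e|^2+|\mathbf Hm|^2-|\mathbf Hk|^2\big]dt.
$$
Both $Y'$ and $\lambda_T$ are functions of $Y$. Apply (F3) conditionally on $Y$, using (A.5) with $l=\lambda_T$. With (A.6) and $\mathbb E\langle\lambda_T,\mathbf e_T\rangle=0$, we obtain
$$
\mathbb E\Big[2\langle\lambda_T,m_T-k_T\rangle-\langle\boldsymbol\Sigma_T\lambda_T,\lambda_T\rangle+\int_0^T\big(|\mathbf Hm|^2-|\mathbf Hk|^2\big)dt\Big]\le\mathbb E\int_0^T|\boldsymbol\sigma_1^\top\chi|^2dt.
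$$
Add (A.3), and use $m_T=\Pi_T\lambda_T$ and $\check w=0$:
$$
\begin{aligned}
\mathbb E\Big[\langle\Pi_T\lambda_T,\lambda_T\rangle+\int_0^T|\mathbf Hm|^2dt\Big]&\le\mathbb E\int_0^T\langle\mathbf N\chi,\chi\rangle dt\\
&=\mathbb E\int_0^T\big[|\mathbf N^{-1/2}w|^2+\langle\mathbf N\lambda,\lambda\rangle\big]dt.
\end{aligned}
$$
Comparison with (A.2) completes the proof. ∎

## Appendix B. Results on the Forward-Backward LQ Problem

The decoupling below follows [7]; compare [4] for deterministic Stackelberg games. We give proofs because we need a version that allows a singular $P_3$. Assumptions (A1)–(A3) remain in force.

For $s\in[0,T]$, $\xi\in\mathbb R^n$ and $k\in L^2(s,T)$, consider
$$
\dot x=A_1x+B\psi+Dk,\quad x_s=\xi,\qquad-\dot\psi=E\psi+Fk,\quad\psi_T=0, \tag{B.1}
$$
with cost
$$
j_s(\xi,k)=\int_s^T\big[\langle Qx,x\rangle+2\langle Sx,k\rangle+\langle Rk,k\rangle\big]dt+\langle Gx_T,x_T\rangle\ge c_0\|k\|_{L^2}^2.
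$$
Let $\mathcal Z_s$ be the space of all values $\psi_s$ obtained as $k$ varies.

**Lemma B.1.** *Equations (4.4) are solvable on $[0,T]$. For $z=(\xi;h)$ put $k^z(t)=\mathsf K_t\Phi_{\mathsf A+\mathsf B\mathsf P}(t,s)z$. Then, for every $k$,*
$$
j_s(\xi,k)+2\langle h,\psi_s\rangle=\langle\mathsf P_sz,z\rangle+j_s(0,k-k^z). \tag{B.2}
$$
*The control $k^z$ gives $\psi_s=P_2^\top\xi-P_3h$ and $j_s(\xi,k^z)=\langle P_1\xi,\xi\rangle+\langle P_3h,h\rangle$. Moreover, $P_1,P_3\ge0$ and $\operatorname{Ran}P_2^\top(s)\subset\operatorname{Ran}P_3(s)=\mathcal Z_s$.*

**Proof.** Let $\bar z=(\bar x;\bar h)$ and $\bar y=(\bar m;\bar\psi)$ solve
$$
\dot{\bar z}=\mathsf A\bar z+\mathsf B\bar y,\qquad-\dot{\bar y}=\mathsf Q\bar z+\mathsf A^\top\bar y,\qquad\bar y_T=\operatorname{diag}(G,0)\bar z_T.
$$
Put $\bar k=-R^{-1}(S\bar x+F^\top\bar h+D^\top\bar m)$. Then $(\bar x,\bar\psi)$ solves (B.1) with control $\bar k$. For any solution $(x,\psi,k)$ of (B.1),
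$$
\tfrac d{dt}\big(\langle\bar m,x\rangle-\langle\bar h,\psi\rangle\big)=-\langle Q\bar x+S^\top\bar k,x\rangle-\langle S\bar x+R\bar k,k\rangle.
$$
Integrate this identity and expand $j_s$ about $\bar k$. This gives
$$
j_s(\bar x_s,k)+2\langle\bar h_s,\psi_s\rangle=\langle\bar y_s,\bar z_s\rangle+j_s(0,k-\bar k).
$$

If $\bar z_s=0$, taking $k=0$ gives $\bar k=0$ on $[s,T]$. Then $\bar\psi,\bar x,\bar m,\bar h$ vanish in turn. So the linear map $\bar z_T\mapsto\bar z_s$ is invertible for every $s$. The relation $\bar y_s=\mathsf P_s\bar z_s$ therefore defines a solution of the Riccati equation on $[0,T]$, which is symmetric by uniqueness. The equation for $\mathsf p$ is linear.

This proves (B.2) and the formulas for $k^z$. Those formulas show that $P_1,P_3\ge0$ and that the ranges of $P_2^\top$ and $P_3$ lie in $\mathcal Z_s$.

Finally, let $P_3h=0$. Apply (B.2) with $\xi=0$ and all real multiples of $h$. It follows that $h\perp\mathcal Z_s$. Hence $\operatorname{Ran}P_3=\mathcal Z_s$. ∎

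Given $(\xi,k)$, we can thus choose $h$ with $\psi_s=P_2^\top\xi-P_3h$. The vector $\omega=P_3^{1/2}h$ does not depend on this choice, and (B.2) becomes
$$
j_s(\xi,k)=\langle P_1\xi,\xi\rangle+|\omega|^2+j_s(0,k-k^{(\xi;h)}). \tag{B.3}
$$

**Lemma B.2.** *Let $u\in\mathcal R$, and let $\check J$ be $J_2$ with $\check x$ in place of $X$. There is a unique $\omega^u\in L^2_{\mathbb Y}$ with columns in $\operatorname{Ran}P_3$ such that $\gamma^u=P_2^\top L^u-P_3^{1/2}\omega^u$. It satisfies*
$$
\check J\ge v_0+\mathbb E\int_0^T\big[\langle P_1L^u,L^u\rangle+|\omega^u|^2\big]dt.
$$
*Suppose that $L^u=L$ and $\omega^u=P_3^{1/2}\zeta$, with $L,\zeta$ bounded and deterministic. Then equality holds if and only if $u_2$ is given by (4.7), with $dU$ in place of $dY_2-Hz^1dt$.*

**Proof.** By (F1),
$$
u_2(t)=\mathbb Eu_2(t)+\int_0^tk(t,s)\,dU_s,
$$
where $k$ is jointly measurable, square-integrable and predictable in $s$. For each $s$, solve (B.1) column by column with data $(L^u_s,k(\cdot,s))$. Call the solution $(x(\cdot,s),\psi(\cdot,s))$.

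The stochastic Fubini theorem and uniqueness for the linear equations (4.2) give
$$
\check\varphi_t=\mathbb E\check\varphi_t+\int_0^t\psi(t,s)dU_s,\qquad\gamma^u_s=\psi(s,s),\qquad\check x_t=\mathbb E\check x_t+\int_0^tx(t,s)dU_s.
$$
By the Itô isometry,
$$
\check J=J^{\rm det}(\mathbb Eu_2)+\mathbb E\int_0^Tj_s(L^u_s,k(\cdot,s))\,ds.
$$
Here $j_s$ is summed over columns, and $J^{\rm det}$ is the leader's cost without noise.

The functional $J^{\rm det}$ is uniformly convex. The integration by parts in Lemma B.1, with the inhomogeneous terms kept, shows that its minimum $v_0$ is attained only by the feedback (4.7) without the noise term.

Now apply (B.3) to each column. This gives $\omega^u$, its square integrability, and the inequality. In the stated deterministic case, equality holds exactly when $\mathbb Eu_2$ minimizes $J^{\rm det}$ and
$$
k(t,s)=\mathsf K_t\Phi_{\mathsf A+\mathsf B\mathsf P}(t,s)(L_s;\zeta_s)\quad\text{a.e.}
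$$
By variation of constants, this is the asserted feedback. ∎
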